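# On the necessity of Bessel–Legendre LMI conditions for systems with a single constant delay: a short frequency-domain proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns linear time-invariant systems of retarded type with a single constant delay. Bajodek, Seuret and Gouaisbaut proved that, if such a system is exponentially stable, the linear matrix inequalities (LMI) derived from the Bessel–Legendre inequality are feasible at some order, and they gave an explicit order $N^\ast$. We give a short proof of both statements. The existence of an order follows by testing the Legendre moment equations against one Taylor polynomial of the exponential and applying the finite-dimensional Kalman–Yakubovich–Popov lemma, whose proof is included. Neither the complete Lyapunov–Krasovskii functional nor the convergence of Legendre series is needed. The argument also shows that two of the three decision matrices can be fixed in advance, and that the order $\lceil 6(N^\ast)^{1/4}\rceil$ is sufficient.

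*Key words:* Time-delay systems; Stability analysis; LMI; Legendre polynomials; Kalman–Yakubovich–Popov lemma.

## 1 Introduction

Stability tests for time-delay systems are often obtained by restricting a Lyapunov–Krasovskii functional to a finite-dimensional family. The result is an LMI which is, a priori, only sufficient. Seuret and Gouaisbaut [15] built a hierarchy of such tests from the first $n$ Legendre moments of the delayed state. Bajodek, Seuret and Gouaisbaut [3, Theorems 4 and 5] then showed that, for a single constant delay, every exponentially stable system passes the test at an explicit order $N^\ast$.

Their proof, the only one we know of, starts from the complete Lyapunov–Krasovskii functional [9], as does an earlier converse theorem for sums of squares [10]. The kernels of this functional are replaced by truncated Legendre series, and the new functional is differentiated. The errors are controlled by three uniform convergence estimates. One of them concerns a differentiated series, and another concerns a kernel whose derivative has a jump.

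Legendre moments have also been studied in the frequency domain. They appear in quadratic separation [7] and in integral quadratic constraints [4], and they are related to Padé approximants [2,11,14]. Treating low and high frequencies separately is classical in the rational approximation of delays [6,16]. The Kalman–Yakubovich–Popov (KYP) lemma has been used to obtain an exact hierarchy for delay-independent stability [5] and, in infinite dimension, to construct functionals [13].

We apply this point of view to the two questions answered in [3].

- Why does a stable system satisfy the LMI at some order?
- How large does that order have to be?

The main observation is that the moment equations state the integration by parts formula for polynomials of degree less than $n$. Applied to the Taylor polynomial of an exponential, this formula shows that their sinusoidal solutions obey the true delay relation, up to a relative error $|\omega h|^n/(n-1)!$ at frequency $\omega$ and delay $h$. No other approximation enters the proof.

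Section 2 recalls the LMI conditions. Section 3 proves the existence of an order. Section 4 derives explicit orders and recovers the one in [3], and Section 5 compares them on an example. The appendices contain a proof of the KYP lemma and a resolvent bound used only in Section 4.

*Notations:* $\mathbb S^m$ and $\mathbb S^m_+$ are the sets of real symmetric and positive definite matrices of size $m$. We write $j$ for the imaginary unit, $M^*$ for the conjugate transpose, and $\mathcal H(M)=M+M^*$. The Euclidean norm and the induced matrix norm are both denoted by $|\cdot|$. The symbol $\otimes$ is the Kronecker product, and $\mathrm{vec}$ stacks the columns of a matrix.

## 2 Bessel–Legendre LMI conditions for time-delay systems

### 2.1 System data

Let $h>0$ and $A,A_d\in\mathbb R^{n_x\times n_x}$. We study

$$
\dot x(t)=Ax(t)+A_dx(t-h),\qquad t\ge0, \tag{1}
$$

with a piecewise continuous initial function $\varphi$ on $[-h,0]$. As in [3], we write $A_d=BC$, where $B,C^\top\in\mathbb R^{n_x\times n_z}$ have full column rank and $|C|=1$.

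**Definition 1.** System (1) is globally exponentially stable (GES) if there are $\kappa\ge1$ and $\mu>0$ such that $|x(t)|\le\kappa e^{-\mu t}\sup|\varphi|$ for all $\varphi$ and all $t\ge0$.

Set

$$
\Delta(s)=sI-A-e^{-sh}A_d,\qquad G(s)=C\Delta(s)^{-1}B .
$$

If (1) is GES, then $\Delta(j\omega)$ is invertible for every real $\omega$. Indeed, a nonzero vector $v$ in its kernel would give the non-decaying solution $e^{j\omega t}v$.

### 2.2 Legendre polynomials

Let $l_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized by $l_k(1)=1$. For $n\ge1$, put

$$
\ell_n=\begin{bmatrix}l_0&\cdots&l_{n-1}\end{bmatrix}^\top\otimes I_{n_z},\qquad
\mathcal I_n^1=\mathrm{diag}(1,3,\dots,2n-1),\qquad \mathcal I_n=\mathcal I_n^1\otimes I_{n_z}.
$$

Orthogonality reads $\int_0^1\ell_n\ell_n^\top=\mathcal I_n^{-1}$. Let $\mathcal L_n$ be the constant matrix defined by $\ell_n'=\mathcal L_n\ell_n$. Its entries are listed in [3] and will not be needed.

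To a vector $\zeta\in\mathbb C^{nn_z}$ we associate the polynomial $p_\zeta=\frac1h\ell_n^\top\mathcal I_n\zeta$. By orthogonality,

$$
\zeta=h\int_0^1\ell_np_\zeta\,\mathrm d\tau,\qquad
\|\zeta\|_n^2:=\frac1{h^2}\zeta^*\mathcal I_n\zeta=\int_0^1|p_\zeta|^2\,\mathrm d\tau. \tag{2}
$$

If $\zeta=\int_{-h}^0\ell_n\!\left(\frac{\theta+h}h\right)z(\theta)\,\mathrm d\theta$ for a square-integrable function $z$, then $p_\zeta$ is the orthogonal projection of $\tau\mapsto z(h\tau-h)$ on the polynomials of degree less than $n$. This gives the Bessel–Legendre inequality

$$
\|\zeta\|_n^2\le\frac1h\int_{-h}^0|z(\theta)|^2\,\mathrm d\theta. \tag{3}
$$

### 2.3 The LMI conditions

Define

$$
\mathbf A_n=\begin{bmatrix}A&0\\ \ell_n(1)C&-\frac1h\mathcal L_n\end{bmatrix},\quad
\mathbf B_n=\begin{bmatrix}B\\-\ell_n(0)\end{bmatrix},\quad
\Psi(R,S)=\begin{bmatrix}C^\top(hR+S)C&0\\0&-\frac1h\mathcal I_n^1\otimes R\end{bmatrix}.
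$$

The conditions of order $n$, in the unknowns $(\mathbf P_n,R,S)\in\mathbb S^{n_x+nn_z}\times\mathbb S^{n_z}_+\times\mathbb S^{n_z}_+$, are

$$
\begin{aligned}
\Phi_n^+&=\mathbf P_n+\begin{bmatrix}0&0\\0&\frac1h\mathcal I_n^1\otimes S\end{bmatrix}\succ0,\\
\Phi_n^-&=\begin{bmatrix}\mathcal H(\mathbf P_n\mathbf A_n)+\Psi(R,S)&\mathbf P_n\mathbf B_n\\ \mathbf B_n^\top\mathbf P_n&-S\end{bmatrix}\prec0 .
\end{aligned}\tag{4}
$$

**Theorem 1** ([15], in the form of [3, Theorem 2])**.** *If (4) is feasible for some $n\ge1$, then (1) is GES.*

Our subject is the converse statement, and its proof does not use Theorem 1.

## 3 Necessity of the LMI conditions: Existence of an order

We fix once and for all

$$
R=\tfrac1hI_{n_z},\qquad S=2I_{n_z}. \tag{5}
$$

For $\xi=(x,\zeta)\in\mathbb C^{n_x}\times\mathbb C^{nn_z}$ and $w\in\mathbb C^{n_z}$, let

$$
\sigma(\xi,w)=3|Cx|^2-\|\zeta\|_n^2-|w|^2 .
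$$

With the choice (5), the quadratic forms in (4) are, for real vectors,

$$
\xi^\top\Phi_n^+\xi=\xi^\top\mathbf P_n\xi+2h\|\zeta\|_n^2, \tag{6}
$$

$$
\begin{bmatrix}\xi\\w\end{bmatrix}^\top\Phi_n^-\begin{bmatrix}\xi\\w\end{bmatrix}
=2\xi^\top\mathbf P_n(\mathbf A_n\xi+\mathbf B_nw)+\sigma(\xi,w)-|w|^2. \tag{7}
$$

We call a complex pair $(\xi,w)$ *harmonic*, with frequency $\omega\in\mathbb R$, if

$$
j\omega\xi=\mathbf A_n\xi+\mathbf B_nw. \tag{8}
$$

The proof has four steps, one per subsection.

*Step 1.* Show that harmonic pairs nearly satisfy the delay relation $w=e^{-j\omega h}Cx$.

*Step 2.* Deduce a scalar condition under which $\sigma$ is negative on these pairs.

*Step 3.* Obtain $\mathbf P_n$ from the KYP lemma and check both inequalities in (4).

*Step 4.* Verify the scalar condition for large $n$.

### 3.1 The delay relation for harmonic pairs

Put

$$
\delta_n(\omega)=\frac{|\omega h|^n}{(n-1)!}.
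$$

**Lemma 1.** *Every harmonic pair with frequency $\omega$ satisfies*

$$
|w-e^{-j\omega h}Cx|\le\delta_n(\omega)\big(|Cx|+\|\zeta\|_n\big).
$$

*Proof.* Write $z=Cx$ and $\nu=\omega h$. By (2) and $\ell_n'=\mathcal L_n\ell_n$, the second block row of (8) is

$$
\ell_n(1)z-\ell_n(0)w=\int_0^1(\ell_n'+j\nu\ell_n)\,p_\zeta\,\mathrm d\tau .
$$

Taking linear combinations of its blocks, we get

$$
q(1)z-q(0)w=\int_0^1(q'+j\nu q)\,p_\zeta\,\mathrm d\tau
$$

for every complex polynomial $q$ of degree less than $n$. Choose $q(\tau)=\sum_{k=0}^{n-1}(-j\nu\tau)^k/k!$. Since $q(0)=1$,

$$
w-e^{-j\nu}z=\big(q(1)-e^{-j\nu}\big)z-\int_0^1 j\nu\,\frac{(-j\nu\tau)^{n-1}}{(n-1)!}\,p_\zeta(\tau)\,\mathrm d\tau .
$$

Taylor's formula gives $|q(1)-e^{-j\nu}|\le|\nu|^n/n!\le\delta_n(\omega)$. The integral has norm at most $\delta_n(\omega)\int_0^1|p_\zeta|\le\delta_n(\omega)\|\zeta\|_n$. ∎

### 3.2 A frequency condition

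**Lemma 2.** *Assume that (1) is GES and that*

$$
|G(j\omega)|\,\min\{1,\delta_n(\omega)\}\le\tfrac13\qquad\text{for all }\omega\in\mathbb R. \tag{9}
$$

*Then $\sigma(\xi,w)<0$ for every nonzero harmonic pair.*

*Proof.* Let $z=Cx$, $u=w-e^{-j\omega h}z$ and $m=\max\{|w|,\|\zeta\|_n\}$. The triangle inequality and Lemma 1 give

$$
|u|\le\min\{1,\delta_n(\omega)\}\,(|z|+m).
$$

The first block row of (8) is $\Delta(j\omega)x=Bu$, so $z=G(j\omega)u$. By (9), $3|z|\le|z|+m$, that is, $|z|\le m/2$. Therefore

$$
\sigma(\xi,w)\le\tfrac34m^2-m^2=-\tfrac14m^2 .
$$

If $m=0$, then $w,\zeta,z,u$ all vanish, and so does $x=\Delta(j\omega)^{-1}Bu$. Hence $m>0$ for a nonzero pair. ∎

### 3.3 From the frequency condition to the LMI

We use the strict KYP lemma for matrices [8,12], in a form that requires neither controllability nor an assumption on eigenvalues. It is proved in Appendix A.

**Lemma 3 (KYP).** *Let $\mathbf A\in\mathbb R^{d\times d}$, $\mathbf B\in\mathbb R^{d\times k}$ and $M\in\mathbb S^{d+k}$. Suppose that $v^*Mv<0$ for every nonzero complex $v=(\xi,w)$ such that either $\xi=0$, or $\mathbf A\xi+\mathbf Bw=j\omega\xi$ for some real $\omega$. Then there is $P\in\mathbb S^d$ such that*

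$$
2\xi^\top P(\mathbf A\xi+\mathbf Bw)+v^\top Mv<0\qquad\text{for all real }v=(\xi,w)\neq0 .
$$

**Lemma 4.** *If (1) is GES and (9) holds, then (4) is feasible at order $n$, with $R,S$ given by (5).*

*Proof.* We have $\sigma(0,w)=-|w|^2$. Lemmas 2 and 3 therefore provide a symmetric matrix $\mathbf P_n$ with

$$
2\xi^\top\mathbf P_n(\mathbf A_n\xi+\mathbf B_nw)+\sigma(\xi,w)<0\qquad\text{for all real }(\xi,w)\ne0. \tag{10}
$$

By (7), $\Phi_n^-\prec0$.

To prove $\Phi_n^+\succ0$, we integrate (10) along a solution, as is usual in converse Lyapunov arguments (see [9] and [3, Appendix D]). Fix a real vector $\xi_0=(x_0,\zeta_0)\ne0$. Let $x(t)$ solve (1) with

$$
\varphi(0)=x_0,\qquad \varphi(\theta)=C^\top(CC^\top)^{-1}p_{\zeta_0}\!\left(\tfrac{\theta+h}h\right)\quad\text{for }-h\le\theta<0 .
$$

Set

$$
z(t)=Cx(t),\qquad \zeta(t)=\int_{t-h}^t\ell_n\!\left(\tfrac{s-t+h}h\right)z(s)\,\mathrm ds,\qquad \xi(t)=(x(t),\zeta(t)).
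$$

By (2), $\xi(0)=\xi_0$. The function $\xi$ is locally absolutely continuous on $[0,\infty)$, and Leibniz's rule gives $\dot\xi(t)=\mathbf A_n\xi(t)+\mathbf B_nz(t-h)$ almost everywhere. Both $\xi$ and $z$ decay exponentially, and $\xi(t)\neq0$ near $t=0$. Integrating (10) with $w=z(t-h)$ thus yields

$$
\xi_0^\top\mathbf P_n\xi_0>\int_0^\infty\Big(3|z(t)|^2-\|\zeta(t)\|_n^2-|z(t-h)|^2\Big)\mathrm dt .
$$

Each of the two subtracted terms has integral at most $\int_{-h}^\infty|z|^2$. For the first one, this follows from (3) and Fubini's theorem. Hence

$$
\xi_0^\top\mathbf P_n\xi_0>-2\int_{-h}^0|z|^2=-2h\|\zeta_0\|_n^2 .
$$

By (6), $\Phi_n^+\succ0$. ∎

### 3.4 The converse theorem

**Theorem 2.** *If (1) is GES, then (4) is feasible at every sufficiently large order $n$, with $R,S$ given by (5).*

*Proof.* Let $\Omega=|A|+4|B|$. Since $|C|=1$ and $|A_d|\le|B|$,

$$
|G(j\omega)|\le\frac{|B|}{|\omega|-|A|-|B|}\le\frac13\qquad\text{for }|\omega|\ge\Omega .
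$$

By continuity, $\gamma=\sup_{\omega\in\mathbb R}|G(j\omega)|$ is finite. So (9) holds whenever

$$
3\gamma\,\frac{(h\Omega)^n}{(n-1)!}\le1. \tag{11}
$$

This is true for all large $n$, and Lemma 4 applies. ∎

This proves [3, Theorem 4].

**Remark 1.** The proof in [3] gives a formula for $\mathbf P_n$, whereas Lemma 3 only gives its existence. The two theorems of [3] considered here assert feasibility, so no formula is required.

## 4 Necessity of the LMI conditions: Explicit orders

By Lemma 4, estimating the order amounts to checking (9). One estimate follows directly from (11). The order $N^\ast$ of [3], however, is expressed through the matrices

$$
\mathcal M=\begin{bmatrix}-A^\top\otimes I&-A_d^\top\otimes I\\ I\otimes A_d^\top&I\otimes A^\top\end{bmatrix},
$$

$$
\mathcal N=\begin{bmatrix}I_{n_x^2}&0\\ A^\top\otimes I+I\otimes A^\top&A_d^\top\otimes I\end{bmatrix}
+\begin{bmatrix}0&-I_{n_x^2}\\ I\otimes A_d^\top&0\end{bmatrix}e^{-h\mathcal M},
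$$

where $I=I_{n_x}$. To recover that order, we also bound $G$ in these terms.

The matrix $\mathcal N$ describes the boundary value problem for the delay Lyapunov matrix. It is invertible when there is no $s$ such that both $s$ and $-s$ are roots of $\det\Delta$ [9, Theorem 2.10]. In particular it is invertible when (1) is GES. Define $\rho$ and $\beta>0$ by

$$
\rho=\sqrt{n_x}\,e^{h|\mathcal M|}\,|\mathcal M^2\mathcal N^{-1}|,\qquad
\beta^2=h^2|B|\big(\rho+(1+h\rho)|B|\big).
$$

**Lemma 5.** *If (1) is GES, then for every real $\omega$ the number $g=|\Delta(j\omega)^{-1}B|$ satisfies*

$$
(\omega h)^2g^2\le\beta^2(1+2g).
$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let (1) be GES, let $\gamma=\sup_{\omega\in\mathbb R}|G(j\omega)|$, and put*

$$
N_1=\big\lceil4h(|A|+4|B|)+\ln(1+3\gamma)\big\rceil,\qquad N_2=\max\{2,\lceil16\beta\rceil\}.
$$

*Then (4) is feasible at every order $n\ge\min\{N_1,N_2\}$, with $R,S$ given by (5).*

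*Proof.* Since $(1+1/n)^{n+1}\le4$, induction gives $(n-1)!\ge(n/4)^n$. Together with $y\le e^{y-1}$, this shows that

$$
\delta_n(\omega)\le\left(\frac{4|\omega|h}n\right)^n\le e^{4|\omega|h-n}. \tag{12}
$$

If $n\ge N_1$, then (12) at $\omega=\Omega$ gives (11), hence (9).

Now let $n\ge N_2$ and fix $\omega$. Note that $|G(j\omega)|\le g$. If $g\le1/3$, the inequality in (9) is clear. If $g>1/3$, then $1+2g<5g$, so Lemma 5 gives $(\omega h)^2\le5\beta^2/g$. As $n\ge16\beta$,

$$
\left(\frac{4|\omega|h}n\right)^2\le\frac5{16g}<\frac1{3g}<1 .
$$

Since $n\ge2$, (12) gives $\delta_n(\omega)\le1/(3g)$, so (9) holds again. In both cases Lemma 4 applies. ∎

In our notation, the order given in [3, Theorem 5] is

$$
N^\ast=5+\left\lceil\Big(\big(\tfrac4{1+h^2}+|A|+|B|\big)\varrho_1+\varrho_2+2\varrho_3\Big)^2(1+h^2)^2\right\rceil,
$$

where

$$
\begin{aligned}
\varrho_1&=(\pi/2)^{3/2}\rho\,h^2|B|,\\
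\varrho_2&=\tfrac12\sqrt{n_x}\,(\pi/2)^{3/2}e^{h|\mathcal M|}|\mathcal M^4\mathcal N^{-1}|\,h^3|B|,\\
\varrho_3&=\sqrt{2\pi}\,(1+\pi h\rho)\,h|B|^2 .
\end{aligned}
$$

**Corollary 1.** *If (1) is GES, then (4) is feasible at every order $n\ge\min\{N^\ast,\lceil6(N^\ast)^{1/4}\rceil\}$. In particular, it is feasible at order $N^\ast$.*

*Proof.* Since $\sqrt{2\pi}\ge(\pi/2)^{3/2}$, we have $\varrho_1+h\varrho_3\ge(\pi/2)^{3/2}\beta^2$. Dropping nonnegative terms and using $1+h^2\ge2h$, we obtain

$$
N^\ast\ge5+16(\varrho_1+h\varrho_3)^2\ge5+2\pi^3\beta^4\ge5+62\beta^4 .
$$

The arithmetic–geometric mean inequality, applied to $\frac53,\frac53,\frac53,62\beta^4$, gives $N^\ast\ge16\beta$, because $62(5/3)^3>4^4$. Also $6(N^\ast)^{1/4}\ge16\beta$, because $62\cdot6^4>16^4$. Both $N^\ast$ and $\lceil6(N^\ast)^{1/4}\rceil$ are integers larger than $2$, so both are at least $N_2$. Theorem 3 completes the proof. ∎

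This proves [3, Theorem 5].

## 5 Numerical illustration

Take the first example of [3], namely $A=1$ and $A_d=-2$, with $B=-2$ and $C=1$. It is GES for $h<\pi/(3\sqrt3)\approx0.605$. For $h\le1/2$, the order $N_1$ can be bounded by hand.

By symmetry it suffices to consider $\omega\ge0$. With $\nu=\omega h$,

$$
\Delta(j\omega)=(2\cos\nu-1)+j(\omega-2\sin\nu).
$$

If $\nu\le0.9$, the real part exceeds $0.24$. If $\nu\ge0.9$, the imaginary part is at least $2(\nu-\sin\nu)>0.23$. Thus $\gamma<9$ and $N_1\le\lceil36h+\ln28\rceil$.

| | $h=0.1$ | $h=0.5$ |
|---|---|---|
| $N^\ast$, as reported in [3, Table 2] | $75$ | $10^8$ |
| Upper bound on $N_1$ | $7$ | $22$ |

These orders remain conservative. According to [3, Table 1], order $1$ is already feasible for this example up to $h=0.577$.

## 6 Conclusions

For an exponentially stable system with a single constant delay, the Bessel–Legendre LMI of order $n$ are feasible as soon as the scalar condition (9) holds. The proof uses one test polynomial, the matrix KYP lemma and one integration along a trajectory. Condition (9) holds for large $n$ because the transfer function is bounded on the imaginary axis and small at high frequencies. It also yields the explicit order of [3], an order proportional to its fourth root, and an order that is linear in $h(|A|+4|B|)$ and logarithmic in the peak gain $\gamma$. The constants have not been optimized.

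## Appendix A. Proof of Lemma 3

The argument is the separation and rank-one decomposition proof of Rantzer [12].

Let $E=\begin{bmatrix}I&0\end{bmatrix}$ and $D=\begin{bmatrix}\mathbf A&\mathbf B\end{bmatrix}$. Suppose that the affine space $\{M+\mathcal H(E^\top PD):P\in\mathbb S^d\}$ does not meet the open convex cone of negative definite matrices. By separation, there is a nonzero real matrix $Z\succeq0$ such that

$$
\mathrm{tr}\Big(Z\big(M+\mathcal H(E^\top PD)\big)\Big)\ge0\qquad\text{for all }P\in\mathbb S^d .
$$

Write $Z=VV^\top$, with $V$ real and of full column rank $r\ge1$. Put $X=EV$ and $Y=DV$. An affine function of $P$ that is bounded below is constant, so

$$
XY^\top+YX^\top=0,\qquad \mathrm{tr}(V^\top MV)\ge0 .
$$

The first relation says that the rows of $X-Y$ and those of $X+Y$ have the same Gram matrix. Hence $X-Y=(X+Y)Q$ for an orthogonal matrix $Q$.

Let $e_1,\dots,e_r$ be an orthonormal basis of $\mathbb C^r$ with $Qe_i=\lambda_ie_i$ and $|\lambda_i|=1$. The vectors $v_i=Ve_i$ are nonzero and satisfy

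$$
(1-\lambda_i)Ev_i=(1+\lambda_i)Dv_i .
$$

If $\lambda_i=-1$, then $Ev_i=0$. Otherwise $Dv_i=\frac{1-\lambda_i}{1+\lambda_i}Ev_i$, and this factor belongs to $j\mathbb R$. In both cases the hypothesis gives $v_i^*Mv_i<0$. Summing over $i$ yields $\mathrm{tr}(V^\top MV)<0$, a contradiction. ∎

## Appendix B. Proof of Lemma 5

Let $K$ be the fundamental matrix of (1), with $K(0)=I$ and $K(t)=0$ for $t<0$. It decays exponentially, has Laplace transform $\Delta^{-1}$, and satisfies $\dot K(t)=K(t)A+K(t-h)A_d$ for almost every $t>0$. The delay Lyapunov matrix

$$
U(\tau)=\int_0^\infty K^\top(t)K(t+\tau)\,\mathrm dt
$$

is continuous, decays exponentially, and has the standard properties [9, Chapter 2]

$$
U(-\tau)=U^\top(\tau),\qquad U'(\tau)=U(\tau)A+U(\tau-h)A_d\quad(\tau>0),\qquad \mathcal H\big(U'(0^+)\big)=-I. \tag{B.1}
$$

These follow from a change of variable, differentiation under the integral, and integration of $(K^\top K)'$, respectively.

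*Bound on $U''$.* We repeat a short computation from [3]. For $\theta\in[-h,0]$, let $Y(\theta)=U(-\theta)$ and $Z(\theta)=U(-\theta-h)$. By (B.1),

$$
Y'=-YA-ZA_d,\qquad Z'=A_d^\top Y+A^\top Z,
$$

$$
Y(0)=Z(-h),\qquad Y(0)A+A^\top Y(0)+Z(0)A_d+A_d^\top Y(-h)=-I .
$$

After vectorization, these equations give

$$
\begin{bmatrix}\mathrm{vec}\,Y(\theta)\\ \mathrm{vec}\,Z(\theta)\end{bmatrix}
=e^{\theta\mathcal M}\mathcal N^{-1}\begin{bmatrix}0\\-\mathrm{vec}\,I\end{bmatrix}.
$$

Differentiating twice shows that $|U''(\tau)|\le\rho$ for $0<|\tau|<h$.

*Transform of $U''$.* The next two identities are analogues for $U''$ of known identities for $U$; see [1, Section 5]. Let $s=j\omega$, $H=\Delta(s)^{-1}$ and $L=\int_0^\infty e^{-s\tau}U''(\tau)\,\mathrm d\tau$. Two integrations by parts give

$$
L=-\omega^2\int_0^\infty e^{-s\tau}U(\tau)\,\mathrm d\tau-sU(0)-U'(0^+).
$$

Since $U$ is the autocorrelation of $K$, we have $\int_{\mathbb R}e^{-s\tau}U(\tau)\,\mathrm d\tau=H^*H$. Using (B.1), we obtain

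$$
L+L^*=I-\omega^2H^*H. \tag{B.2}
$$

By (B.1), $U'$ jumps by $-I$ at $0$. Hence the only jump of $U''$ on $(0,\infty)$ is $-A_d$, at $\tau=h$, and $U'''(\tau)=U''(\tau)A+U''(\tau-h)A_d$ for almost every $\tau>0$. Taking Laplace transforms,

$$
sL-U''(0^+)+e^{-sh}A_d=LA+e^{-sh}\Big(L+\int_{-h}^0e^{-s\theta}U''(\theta)\,\mathrm d\theta\Big)A_d .
$$

Thus $L=FH$, where

$$
F=U''(0^+)+e^{-sh}\Big(\int_{-h}^0e^{-s\theta}U''(\theta)\,\mathrm d\theta-I\Big)A_d,\qquad |F|\le\rho+(1+h\rho)|B| .
$$

*Conclusion.* Multiplying (B.2) by $B^\top$ on the left and by $B$ on the right gives

$$
\omega^2(HB)^*(HB)=B^\top B-\mathcal H(B^\top FHB).
$$

Taking norms, $\omega^2g^2\le|B|^2+2|B||F|g$. The lemma follows after multiplication by $h^2$, because $h^2|B|^2\le\beta^2$ and $h^2|B||F|\le\beta^2$. ∎
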